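# The One-Pass Space Complexity of Graph and Acyclic Join Counts Given Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that estimates the size of a join over data streams often knows something about the streams in advance, typically a one-dimensional histogram for each join attribute. Dobra, Garofalakis, Gehrke, and Rastogi showed that such statistics can reduce the memory used by a sketch. How far the memory can be reduced by an arbitrary algorithm, with no independence assumption on the data, was left unresolved.

In this paper, we answer this question for two classes of fixed COUNT queries: all joins, cyclic or not, in which each relation has at most two join attributes, and all acyclic joins. Streams are insert-only, arbitrarily ordered, and may contain duplicates, and histograms are read as upper bounds on frequencies. From the histograms we compute, by linear programming, a quantity Λ(L) that characterizes the memory needed for constant relative error on joins of size at least L. The characterization is tight up to polylogarithmic factors in the memory and in L. The algorithm partitions the domains, samples, and lets the sample of one stream decide what is kept from another. The lower bound applies to every randomized one-pass algorithm.

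## 1. INTRODUCTION

Estimating the size of a multi-way join is a basic task in stream processing. Each record is seen once, memory is scarce, and a discarded record may later turn out to participate in many results. The system is seldom entirely ignorant of its input, however. It may know key constraints, bounds on table sizes, and bounds on the frequencies of individual values.

Dobra et al. [6] proposed to exploit such knowledge through *sketch partitioning*, which splits the join domains and divides the memory among sketches of the resulting cells. They showed that optimizing the partition is NP-hard for two joins, and solved the problem when the attributes of each relation are independent. They also observed that usually only one-dimensional histograms are available. This raises a question that does not refer to any particular synopsis: *given a query and one-dimensional histograms, how much memory does the best one-pass algorithm need?*

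**Prior Work.** The sketches of [1, 6] use space proportional to the product of the self-join sizes divided by $L^2$, where $L$ is a lower bound on the join size. Heddes et al. [11] extend this guarantee to cyclic queries, and Liu and Wang [19] give lower bounds in terms of table sizes. Sampling by hashing join values, alone or together with independent record sampling, is studied in [4, 12, 20]. Huang et al. [12] optimize this combination for two-way joins and joins on a common column.

The closest results concern subgraph counting. For graphs of bounded degree with $m$ edges, Kallaugher, Kapralov, and Price [16] show that linear sketches need space $\tilde\Theta(m/L^{1/\tau})$, where $\tau$ is the fractional vertex cover number of the pattern. Insert-only algorithms can do better by keeping edges that touch earlier samples [15]. For triangles, Jayaram and Kallaugher [13] give such an algorithm whose space, in terms of the number of triangles per vertex and per edge, matches the lower bounds of [3, 17]. We know of no previous tight one-pass bound for general patterns, or for general acyclic joins, under arbitrary frequency bounds.

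**Our Contributions.** We consider fixed queries over insert-only streams with duplicates, and prove the following.

- **A LOWER BOUND FOR ALL ONE-PASS ALGORITHMS.** For every natural join and all histograms, $\Omega(\Lambda(\kappa L))$ bits are necessary, where $\kappa$ depends only on the query (Theorem 5.1).

- **A MATCHING ALGORITHM FOR GRAPH QUERIES.** If every relation has at most two join attributes, then $O(\epsilon^{-1}K\log N\cdot\Lambda(\epsilon L/(\kappa K)))$ bits suffice for relative error $\epsilon$ (Theorem 4.1). Here $N$ bounds the table and domain sizes, and $K\le\mathrm{polylog}\,N$ is the number of cells in our partition. This class contains chains, cycles, cliques, and all other labelled graph patterns.

- **A MATCHING ALGORITHM FOR ACYCLIC QUERIES.** The same bound holds for acyclic queries of any arity, which is the class treated in [6]. For these queries each stream can be summarized separately.

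Several ingredients are borrowed. We partition by frequency as in [14]. Our worst-case database combines the dual of the minimum-arborescence algorithm [7, 8] with a product construction in the style of [10]; see [5] for related size bounds. Our sampler generalizes those of [13, 15]. The hard streams are a nested version of Boolean hidden matching [9, 21]. Multiplying biases after conditioning on memory states is an idea also used in [2], and Lemma 5.4 is a multi-level analogue of the weights lemma of [16].

## 2. STREAMS AND HISTOGRAMS

### 2.1 The Estimation Problem

Fix a natural join of $r$ distinct relations. Non-join attributes are projected away, keeping duplicates, so every attribute belongs to at least two relations. We assume that every relation has an attribute. We write $k$ for a relation, $e$ for an attribute, and $e\in k$ for membership.

Relations and attributes are the *nodes* of the bipartite incidence graph. The query is *acyclic* if this graph has no cycle. It is a *graph query* if every relation has at most two attributes.

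A *record* is one occurrence of a tuple. The records of all relations arrive in an arbitrary interleaving. A *result* is a choice of one record per relation such that the records agree on shared attributes, and $Q$ is the number of results.

Each attribute ranges over $\{1,\dots,N\}$. The *histograms* are integers $0\le d_{k,e}(x)\le N$ and $1\le M_k\le N$. A stream is *admissible* if relation $k$ has at most $M_k$ records, of which at most $d_{k,e}(x)$ have value $x$ on $e$. Nothing is assumed about correlations.

For $0<\epsilon\le1$, an *$(\epsilon,L)$-estimator* is a randomized one-pass algorithm whose output $Y$ satisfies, on every admissible stream,
$$\Pr\big[\,|Y-Q|\le\epsilon\max(Q,L)\,\big]\ge 2/3 .$$
The histograms, and tables computed from them beforehand, are read-only and are not charged as memory. Hidden constants depend only on the query. Logarithms are binary, and $a_+=\max(a,0)$.

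### 2.2 Standard Tools

For a random sign $\beta$, let $\mathrm{adv}(\beta\mid W)=E\big[E[\beta\mid W]^2\big]$. The usual bounds on binary entropy give
$$\tfrac12\,\mathrm{adv}(\beta\mid W)\le 1-H(\beta\mid W)\le\mathrm{adv}(\beta\mid W).\tag{1}$$

The *deficiency* of a vector $X$ of $n$ signs is $n-H(X)$. It is at least the sum of the deficiencies of any disjoint subvectors. It is also at least $|A|-H(X_A\mid X_B)$ for disjoint index sets $A,B$.

We use Hölder's inequality in the form $E\prod f_i^{a_i}\le\prod(Ef_i)^{a_i}$, for $f_i,a_i\ge0$ and $\sum a_i\le1$. Finally, we use the Index bound [18]: a message from which any requested bit of an $n$-bit string can be recovered with probability $2/3$ has $\Omega(n)$ bits.

## 3. FROM HISTOGRAMS TO A SPACE BOUND

In this section we define $\Lambda$. We partition the domains into cells with nearly uniform statistics, construct a worst-case database for each cell, and associate linear programs with it.

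### 3.1 Partitioning the Domains

Discard every value $x$ of $e$ for which some $d_{k,e}(x)$ is zero. Group the other values into classes according to the vector $(\lfloor\log d_{k,e}(x)\rfloor)_{k\ni e}$. A *cell* is a choice of one class per attribute. Every result lies in exactly one cell. The number $K$ of cells is at most $(1+\log N)^a$, where $a$ is the sum of the arities.

Fix a cell. Let $\nu_e$ be the logarithm of the size of its class for $e$, rounded down. Let $\delta^0_{k,e}$ be the common value of $\lfloor\log d_{k,e}(x)\rfloor$ on that class. Put
$$\mu_k=\min\Big\{\lfloor\log M_k\rfloor,\ \min_{e\in k}(\delta^0_{k,e}+\nu_e)\Big\},\qquad\delta_{k,e}=\min\{\delta^0_{k,e},\mu_k\},$$
so that
$$\delta_{k,e}\le\mu_k\le\delta_{k,e}+\nu_e.\tag{2}$$

Within the cell, an admissible relation $k$ has at most $4\cdot2^{\mu_k}$ records, and at most $4\cdot2^{\delta_{k,e}}$ per value of $e$. Conversely, a database that meets these bounds without the factors 4, and draws the values of each $e$ from a fixed set of size at most $2^{\nu_e}$, can be placed admissibly in the cell.

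Let $\mathrm{key}(k)$ be an attribute of $k$ that minimizes $\delta_{k,e}$, and let $\omega_k$ be this minimum. This attribute need not be a key in the strict sense.

### 3.2 A Worst-Case Database for Each Cell

We build a multiset $\mathcal C$ of node sets, initially empty. The *height* $h_v$ of a node $v$ is the number of sets containing it. Consider the digraph with an arc $k\to e$ for each $e\in k$, and an arc $e\to k$ whenever $h_k-h_e=\delta_{k,e}$. Call $k$ *full* if $h_k=\mu_k$.

While some strongly connected component has no entering arc and no full relation, add that component to $\mathcal C$ and update the digraph.

**LEMMA 3.1.** *The process terminates, and the following hold.*

*(a) Each set is connected and contains all relations of each of its attributes. A later set contains an earlier one or is disjoint from it.*

*(b) $h_k\le\mu_k$, $\;h_k-h_e\le\delta_{k,e}$ for $e\in k$, and $h_e\le\nu_e$.*

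*(c) The set $\{k\}$ occurs exactly $\omega_k$ times. Every other set containing $k$ contains $\mathrm{key}(k)$.*

*Proof.* An added set is strongly connected and has no entering arc, which gives the first sentence of (a). Hence $h_k-h_e$ counts the sets containing $k$ but not $e$. It can increase only while the arc $e\to k$ is absent, so it never exceeds $\delta_{k,e}$ and arcs never disappear. Components therefore only merge, which completes (a).

Each step raises the height of some relation and of no full relation. So the process terminates with $h_k\le\mu_k$. If $h_e>0$, strong connectivity gives an arc $e\to k$, and $h_e=h_k-\delta_{k,e}\le\nu_e$ by (2).

Until an arc enters $k$, its component is $\{k\}$ and its attributes have height zero. Since $\omega_k\le\mu_k$, the set $\{k\}$ is added exactly $\omega_k$ times. From then on the arc $\mathrm{key}(k)\to k$ is present, which gives (c). ∎

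The *depth* of a set is one plus the number of later sets containing it. A node $v$ lies in exactly one set of each depth $1,\dots,h_v$. For $e\in k$, the sets containing $e$ are therefore the sets of depth at most $h_e$ containing $k$. By (c), $\mathrm{key}(k)$ has the greatest height among the attributes of $k$.

Each sub-multiset $\mathcal C'\subseteq\mathcal C$ defines a *product database*. Associate a bit with each set of $\mathcal C'$, and let $Z_v$ be the set of assignments to the bits whose sets contain $v$. Relation $k$ has one record for each $a\in Z_k$, whose value on $e$ is the restriction $a|_e\in Z_e$. This database is admissible by (b). Because the sets are connected, its results correspond exactly to the $2^{|\mathcal C'|}$ full assignments.

Put $U=2^{|\mathcal C|}$. The next lemma shows that, up to a constant, the product database of $\mathcal C$ is extremal even after any part of a result has been fixed.

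**LEMMA 3.2.** *Let $S$ be a set of nodes. Fix a value for each attribute in $S$ and a record for each relation in $S$. In an admissible stream, at most $4^r2^{\#\{C\in\mathcal C:\,C\cap S=\emptyset\}}$ results of the cell agree with these choices. In particular, the cell has at most $4^rU$ results.*

*Proof.* We grow a set $D$ of determined nodes, starting from $S$. There are three kinds of step.

- Following an arc $k\to e$ out of $D$ leaves one choice.
- Following an arc $e\to k$ leaves at most $4\cdot2^{h_k-h_e}$ choices. We charge the sets containing $k$ but not $e$.
- Adding a full relation $k$ leaves at most $4\cdot2^{h_k}$ choices. We charge all sets containing $k$.

It suffices to charge only sets disjoint from the current $D$. Then each set is charged at most once, and only if it misses $S$.

Suppose some set meets $D$ without being contained in it, and take a minimal such set $C$. By strong connectivity, an arc $u\to v$ inside $C$ leaves $D$. A set containing $v$ but not $u$ is a proper subset of $C$, so by minimality it misses $D$. We follow this arc.

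If there is no such set, any step is allowed. A step exists because, at termination, every node is reachable from a full relation. ∎

### 3.3 Forests and the Parameter Λ

For $0<L\le U$, put $t=\lceil\log(U/L)\rceil$. Let $\mathcal C_t$ consist of the non-singleton sets of depth greater than $t$. A relation is *deep* if $h_{\mathrm{key}(k)}>t$, and *shallow* otherwise. For shallow $k$, define
$$\sigma_k=\min\Big\{\sum_{e\in k}\nu_e,\ \mu_k-(h_k-t)_+\Big\}.$$

A *forest* is a nonempty set $F$ of deep relations of one of two kinds.

1. The relations have at most two attributes each and have distinct keys, and the arcs from non-key attributes to keys form no directed cycle.
2. The relations are pairwise attribute-disjoint.

List the attributes of each $k\in F$ by increasing height, with the key last, and make each the parent of the next. This arranges the attributes of $F$ into rooted trees. By the remarks after Lemma 3.1:

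> **(∗)** A set of $\mathcal C$ that contains an attribute of $F$ contains all its descendants.

Let $A_k$ consist of $\mathrm{key}(k)$ and its ancestors. We define *widths* from the roots down. Put $w_e=\nu_e$ if $e$ is not the key of a relation in $F$, and
$$w_k=w_{\mathrm{key}(k)}=\min\Big\{\mu_k,\ \min_{e\in k,\ e\ne\mathrm{key}(k)}(w_e+\delta_{k,e})\Big\}-\omega_k.\tag{3}$$
Induction using (2) and Lemma 3.1 gives $h_e\le w_e\le\nu_e$. For forests of the second kind, $w_k=\mu_k-\omega_k$.

In an *allocation*, each set of $\mathcal C_t$ divides one unit among its attributes. Let $\rho_e$ be the total received by $e$, and write $\rho(A)=\sum_{e\in A}\rho_e$. Define
$$\sigma(F)=\min_\rho\max_{k\in F}\big(w_k-\rho(A_k)\big)=\max_y\Big(\sum_{k\in F}y_kw_k-\sum_{C\in\mathcal C_t}\tau_C\Big).\tag{4}$$
Here $y$ ranges over probability vectors on $F$, and
$$y(e)=\sum_{k:\,e\in A_k}y_k,\qquad\tau_C=\max_{e\in C}y(e).$$
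The second equality in (4) is the minimax theorem.

The *cost* of the cell is the largest of the numbers $2^{\sigma(F)}$ and $2^{\sigma_k}$, over all forests and all shallow relations. Finally, **$\Lambda(L)$ is the largest cost of a cell with $U\ge L$**, or zero if there is no such cell.

| Symbol | Description |
|---|---|
| $\mu_k,\ \delta_{k,e},\ \nu_e$ | Logarithmic table size, frequency bound, and domain size |
| $\mathcal C,\ h_v,\ U$ | Nested sets, heights, and worst-case join size |
| $t,\ \mathcal C_t$ | $\lceil\log(U/L)\rceil$, and the non-singleton sets of greater depth |
| $A_k,\ w_k$ | Root path and width of $k$ in a forest |
| $\rho_e$ | Values of $e$ will be sampled at rate $2^{-\rho_e}$ |

**Table 1: Notation for one cell.**

In the examples, all sizes and frequencies are powers of two.

**Example 1:** A fact table with $M$ records joins $q$ dimension tables with $n$ distinct keys each. Every key occurs at most $M/n$ times in the fact table. The non-singleton sets are $\log n$ copies of the whole node set, and $U=M$. For $M/n<L\le M$, the costliest forest consists of the dimension tables, so $\Lambda(L)=n^{1-1/q}(M/L)^{1/q}$. The unpartitioned bound of [6] for these statistics is $n^{q-1}(M/L)^2$.

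**Example 2:** Consider a cycle of binary relations with $N$ records each. One attribute $e_0$ has frequency bound $D$, and all others have bound 1. Then $U=N$. For $1<D\le L\le N$, the multiset $\mathcal C_t$ has $\log(L/D)$ copies of the whole node set and $\log D$ copies of that set without $e_0$.

For the triangle, the costliest forest consists of the two relations at $e_0$. This gives $\Lambda(L)=N\sqrt D/L$, the expression familiar from [13, 17]. For the five-cycle, the costliest forest also includes the relation opposite $e_0$, and (4) gives
$$\Lambda(L)=N\cdot\max\{L^{-1/2},\ D^{1/3}L^{-2/3}\}.$$
Thus skew is free for the five-cycle until $D$ reaches $\sqrt L$.

## 4. ANSWERING COUNT QUERIES BY GUARDED SAMPLING

We first treat one cell with $U\ge L$, and then combine the cells.

### 4.1 The General Technique

Take an allocation and round each $\rho_e$ down to an integer. This changes the size bounds below by constant factors only. For a relation $k$, let $\rho_k$ be the number of copies of $\{k\}$ of depth greater than $t$. It equals $\omega_k$ for deep $k$ and $(h_k-t)_+$ for shallow $k$.

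Each attribute $e$ has its own pairwise independent hash function, which accepts a value with probability $2^{-\rho_e}$. Each record of $k$ has a fresh coin, which accepts with probability $2^{-\rho_k}$. A record *passes* if its coin and the hashes of all its values accept. A result passes if all its records do, which happens with probability $p=2^{-\sum_v\rho_v}$.

**LEMMA 4.1.** *Let $J$ be a fixed set of results of the cell. The number of passing results in $J$, divided by $p$, has mean $|J|$ and variance $O(|J|L)$.*

*Proof.* The mean is immediate. For two results, let $S$ be the set of nodes with $\rho_v>0$ on which they agree. Both pass with probability $p^22^{\rho(S)}$, so pairs with $S=\emptyset$ contribute no covariance.

If $S\ne\emptyset$, then at least $\rho(S)$ sets of depth greater than $t$ meet $S$. At least one set of each depth $1,\dots,t$ meets it as well. By Lemma 3.2, a given result agrees on $S$ with at most
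$$4^rU2^{-t-\rho(S)}\le4^rL\,2^{-\rho(S)}$$
results. Summing over the first result and over the constantly many sets $S$ proves the bound. ∎

For a shallow relation, we store the passing records as distinct tuples with counts. The expected number of entries is $O(2^{\sigma_k})$. It remains to handle the deep relations.

### 4.2 Graph Queries

Storing every passing record can be too expensive for a cyclic query. We therefore split the results according to the order $\pi$ in which their deep records arrive. Each of the at most $r!$ groups gets an independent sampler with its own allocation.

Fix $\pi$. Let $\mathrm{first}(e)$ be the first relation in $\pi$ that contains $e$, and put
$$F=\{k\text{ deep}:\ \mathrm{first}(\mathrm{key}(k))=k\}.$$
The keys in $F$ are distinct. If the non-key attribute of $k\in F$ is the key of $k'\in F$, then $k'$ precedes $k$ in $\pi$; we call $k'$ the *parent* of $k$. Hence $F$ is a forest, provided some relation is deep. We use an optimal allocation for $F$.

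Some deep relations receive a *guard*.

- A relation $k\notin F$ is guarded by $\mathrm{first}(\mathrm{key}(k))$, on the attribute $\mathrm{key}(k)$.
- A relation $k\in F$ that has a parent is guarded by it, on the parent's key.

A passing record of an unguarded relation is always stored. A passing record of a guarded relation is stored only if the guard's current sample contains a record with the same value on the guarding attribute. Deep records are stored with their arrival times.

**LEMMA 4.2.** *Every passing result of order $\pi$ is stored in full. Each deep relation stores $O(2^{\sigma(F)})$ records in expectation.*

*Proof.* Guards precede the relations they guard, so the first claim follows by induction along $\pi$.

Let $k\in F$, and let $k_1,\dots,k_j=k$ be its sequence of ancestors, starting from the relation with no parent. Every stored record of $k$ ends a chain of mutually joining, passing records of $k_1,\dots,k_j$.

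We bound the number of joining chains in two ways. Starting from $k$ and moving up through the keys gives $O(2^{\mu_k+\sum_{i<j}\omega_{k_i}})$. Extending the chains of the parent through the shared attribute $e$ multiplies their number by $O(2^{\delta_{k,e}})$. By induction and (3), there are $O(2^{w_k+\sum_{i\le j}\omega_{k_i}})$ chains.

Each chain passes with probability $2^{-\rho(A_k)-\sum_{i\le j}\omega_{k_i}}$. The expected sample size is therefore $O(2^{w_k-\rho(A_k)})=O(2^{\sigma(F)})$.

Now let $k\notin F$. Each record stored by its guard admits at most $4\cdot2^{\omega_k}$ records of $k$. Their coins are independent of the guard's sample and accept with probability $2^{-\omega_k}$. So the expected sample of $k$ is at most four times that of its guard. Induction along $\pi$ finishes the proof. ∎

At the end of the stream, the sampler counts its stored results of order $\pi$ and divides by $p$. This is exactly the estimator of Lemma 4.1.

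### 4.3 Acyclic Queries

For acyclic queries of any arity, we use one sampler and no guards. A deep relation then stores $O(2^{\mu_k-\omega_k-\sum_{e\in k}\rho_e})$ records in expectation.

**LEMMA 4.3.** *If the query is acyclic, some allocation satisfies $\mu_k-\omega_k-\sum_{e\in k}\rho_e\le\max_F\sigma(F)$ for all deep $k$.*

*Proof.* Take nonnegative integer weights $y_k$ that vanish on shallow relations. Put $y(e)=\sum_{k\ni e}y_k$ and $\tau_C=\max_{e\in C}y(e)$. By the minimax theorem and scaling, it suffices to prove
$$\sum_ky_k(\mu_k-\omega_k)-\sum_{C\in\mathcal C_t}\tau_C\le\Big(\sum_ky_k\Big)\max_F\sigma(F).\tag{5}$$

We construct a list of sets of pairwise attribute-disjoint relations. Each $k$ will occur in $y_k$ entries, and at most $\tau_C$ entries will meet each $C\in\mathcal C_t$.

Initially each relation $k$ is a cluster, whose list has $y_k$ copies of $\{k\}$. Process the attributes by decreasing height. By acyclicity, the relations of the next attribute $e$ lie in distinct clusters. Pad their lists with empty sets to a common length, the maximum of $y(e)$ and their present lengths. Reorder the lists so that different relations of $e$ occupy disjoint positions. Then merge the clusters, taking unions position by position.

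A set $C\in\mathcal C_t$ of depth $j$ forms a cluster once all attributes of height at least $j$ have been processed. Its list then has length at most $\tau_C$. Later merges do not change the number of entries meeting $C$. Concatenating the lists of the final clusters gives the required list.

The left side of (5) is now at most the sum, over the nonempty entries $I$, of
$$\sum_{k\in I}(\mu_k-\omega_k)-\#\{C\in\mathcal C_t:\ C\cap I\ne\emptyset\}.$$
Each such $I$ is a forest of the second kind. Uniform weights in (4) bound its term by $|I|\sigma(I)$, and (5) follows. ∎

**THEOREM 4.1.** *For every graph query or acyclic query, and every sufficiently large constant $\kappa$, there is an $(\epsilon,L)$-estimator that uses*
$$O\big(\epsilon^{-1}K\log N\cdot\Lambda(\epsilon L/(\kappa K))\big)\ \text{bits}.$$

*Proof.* Put $L'=\epsilon L/(\kappa K)$. Ignore the cells with $U<L'$. By Lemma 3.2 they contain at most $4^rKL'\le\epsilon L/2$ results in total.

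Run the samplers above, with threshold $L'$, independently in the other cells, and add their estimates. The sum is unbiased for these cells and has variance $O(QL')$. The average of $\lceil1/\epsilon\rceil$ independent copies has variance $O(\epsilon^2QL/\kappa)$. By Chebyshev's inequality, it is within $\epsilon\max(Q,L)/2$ of its mean with probability at least $5/6$.

Each stored entry and each hash seed takes $O(\log N)$ bits, so the expected memory is as claimed. Abort if the memory exceeds six times this bound, which happens with probability at most $1/6$. ∎

## 5. A LOWER BOUND FOR ALL ONE-PASS ALGORITHMS

**THEOREM 5.1.** *For every query as in Section 2.1, and every sufficiently large constant $\kappa$, each $(1/4,L)$-estimator uses $\Omega(\Lambda(\kappa L))$ bits.*

Fix a cell with $U\ge\kappa L$, and let $t=\lceil\log(U/(\kappa L))\rceil$. Then $U2^{-t}\ge\kappa L/2$. By comparing its output with $L/2$, an estimator distinguishes $Q=0$ from $Q\ge L$. We show that doing so requires memory proportional to the cost of the cell.

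### 5.1 Shallow Relations

Let $k$ be shallow. Delete the sets of depth at most $t$ that contain $k$, and form the product database. It has at least $U2^{-t}\ge L$ results. Relation $k$ consists of a single tuple of multiplicity $2^g$, where $g=(h_k-t)_+\le\omega_k$.

Index candidate tuples for $k$ by the bit strings of length $\sigma_k$. Attribute $e$ reads $\min(\nu_e,\sigma_k)$ fixed positions of the string. We choose these so that every position is read, which makes the candidates distinct.

Insert any subset of the candidates, each with multiplicity $2^g$. This is admissible, because $g+\sigma_k\le\mu_k$ and
$$g+(\sigma_k-\nu_e)_+\le\max(\omega_k,\mu_k-\nu_e)\le\delta_{k,e}.$$

Then insert the other relations of the product database, naming the single value of each $e\in k$ after one chosen candidate. The join has at least $L$ results if that candidate was inserted, and none otherwise. The Index bound gives $\Omega(2^{\sigma_k})$ bits.

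### 5.2 Hard Streams for a Forest

Fix a forest $F$ and an optimal $y$ in (4). The sets of depth $t+1$ partition $F$. A relation lies in the same part as its parent, since the parent's key has height greater than $t$. Restricting $F$ to one part therefore preserves $A_k$ and $w_k$.

By (∗), the objective in $y$ is a sum over the parts, and it is homogeneous. So some part has value at least $\sigma(F)$ after its weights are normalized. We may thus assume that $F$ lies in a single set $C_0$ of depth $t+1$.

Delete the $t$ sets of smaller depth that contain $C_0$. Below, $Z_v$ refers to the product database of the remaining sets, which has $U2^{-t}$ results.

The relations of $F$ arrive first, each holding many random blocks of data. The other relations then select one block from each and match the selected blocks in a random, nested way.

**Tags.** For each attribute $e$ of $F$, put $b_e=w_e-\log|Z_e|\ge0$. Choose *true tags* $\eta^*_e\in\{0,1\}^{b_e}$ uniformly, subject to one rule: for $e\in k\in F$, the tags of $e$ and $\mathrm{key}(k)$ agree on their common positions.

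**Early relations.** Let $k\in F$ have key $x$. For each $\eta\in\{0,1\}^{b_x}$ and $a\in Z_x$, draw an independent uniform sign $X_k(\eta,a)$. If it is $+1$, insert $2^{\omega_k}$ copies of the tuple whose value on $e$ is $(\eta^e,a|_e)$. Here $\eta^e$ is the string of length $b_e$ that agrees with $\eta$ on their common positions and with $\eta^*_e$ elsewhere. We call $X_k(\eta^*_x,\cdot)$ the *true block* of $k$.

These relations arrive one after another. A relation is available once its parent, if it has one, has arrived. We always schedule an available relation whose key has the longest tag.

**The matching.** Choose uniformly a family $\phi=(\phi_e)$ of permutations of the sets $Z_e$, one for each attribute of $F$, that commute with restriction from child to parent. Such a family can be generated from the roots down. Given the permutation at a node, those in the subtrees of its children are independent of each other and of the rest.

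**The parity tree.** A *type* is a distinct non-singleton set that remains and contains a relation of $F$. The types are nested, and $C_0$ is the largest. A type $C$ with $c$ remaining copies has a variable $z_C\in\{0,1\}^c$. A value of $z_C$ is *live* if its last bit is zero.

A *vertex* of type $C$ is a live assignment to the types strictly containing $C$. Its children are $2^{c-1}$ *gates*, one for each live value of $z_C$. The children of a gate are:

- one vertex for each maximal proper subtype of $C$, and
- one *leaf* for each $k\in F$ whose smallest type is $C$.

A leaf of $k$ is thus a live assignment $a\in Z_x$, where $x=\mathrm{key}(k)$.

Give this leaf the sign $X_k(\eta_x^*,\phi_x(a))$. The sign of a gate is the product of its children's signs, and the sign of a vertex is that of its first gate. Write $\beta_v$ for the sign of $v$, and $\beta$ for the sign of the root. The *twist* of a gate $u$ of vertex $v$ is $\beta_u\beta_v$.

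**Late relations.** Take each relation $j\notin F$ from the product database. On attributes of $F$, rename each value $a\in Z_e$ as $(\eta_e^*,\phi_e(a))$. Keep a record only if, for every type containing $j$, its assignment specifies a gate whose twist is $+1$. In particular, the assignment must be live.

**LEMMA 5.1.** *The stream is admissible. If $\beta=-1$, then $Q=0$. For a constant $\gamma>0$ depending only on the query, $\Pr[Q\ge\gamma U2^{-t}]\ge\gamma$.*

*Proof.* Each attribute of $F$ uses at most $2^{w_e}\le2^{\nu_e}$ values. The late relations are subsets of an admissible product database.

An early relation $k$ with key $x$ has at most $2^{w_k+\omega_k}\le2^{\mu_k}$ records. If $b_x\le b_e$, its frequencies on $e$ are at most those of the product database. Otherwise they are at most $2^{\omega_k+w_k-w_e}\le2^{\delta_{k,e}}$, by (3).

An attribute of $F$ with no child belongs to only one early relation, and hence also to a late one. Working upward from these attributes, we see that every result uses only true tags. By (∗), every type contains such an attribute, and hence a late relation that enforces its twists.

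The results therefore correspond to the full assignments that are live and whose selected leaves and twists all equal $+1$. For such an assignment, induction up the parity tree gives $\beta=+1$.

A constant fraction of the $U2^{-t}$ assignments are live. Each live assignment yields a result when constantly many products of independent uniform signs all equal $+1$. These are homogeneous parity equations, so they hold with constant probability. Hence $E[Q]\ge2\gamma U2^{-t}$ for some constant $\gamma$. Since $Q\le U2^{-t}$, the last claim follows. ∎

### 5.3 What the Memory Can Reveal

Run a deterministic algorithm with $s$ bits of memory on this stream. Let $T$ consist of the true tags and the memory states after each early relation. The matching $\phi$ is independent of $T$ and of the signs.

**LEMMA 5.2.** *Given $T$, the true blocks are independent. The deficiency $s_k$ of the true block of $k$ satisfies $E_T[s_k]\le s\,2^{-b_{\mathrm{key}(k)}}$.*

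*Proof.* Given $T$, the vectors $X_k$ are independent. Each is uniform on the set $\mathcal X_k$ of inputs that cause the observed change of state. The expected deficiency of this distribution is the entropy of the new state given the old state and the tags, which is at most $s$. The deficiencies of the blocks sum to no more than that of the whole vector. So it suffices to show that the true tag of $\mathrm{key}(k)$ is independent of $\mathcal X_k$.

An early relation $k'$ depends on the true tags only through bits $i$ of $\eta^*_e$ with $e\in k'$ and $b_{\mathrm{key}(k')}<i\le b_e$. We show that such a bit is tied to the tag of $\mathrm{key}(k)$ only if $k$ arrives strictly before $k'$. In a forest of the second kind, it is tied to no key's tag.

In a forest of the first kind, a tie means that all attributes on the tree path from $e$ to $\mathrm{key}(k)$ have tag length at least $i$. In particular, $k\ne k'$. Suppose $k$ had not arrived when $k'$ was scheduled, and consider the highest unscheduled relation among $k$ and its ancestors. It was available. Its key is neither $e$ nor an ancestor of $e$, because $k'$ was available too. So its key lies on the path and has a longer tag than $\mathrm{key}(k')$. This contradicts the schedule. ∎

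Now fix $T$ and $\phi$. For a leaf $\ell$ of relation $k$, define
$$g(\ell)=\mathrm{adv}(\beta_\ell\mid\text{the signs of the other leaves of }k).$$
For a vertex $v$, define
$$g(v)=\min\Big\{1,\ 2\sum_{u\text{ gate of }v}\ \prod_{v'\text{ child of }u}g(v')\Big\}.$$
For a vertex, gate, or leaf $v$, let $W_v$ consist of the twists of the gates strictly below $v$ and the signs of all leaves outside its subtree. At the root, $W_v$ is just the list of all twists.

**LEMMA 5.3.** *For every vertex or leaf $v$, $\mathrm{adv}(\beta_v\mid W_v)\le g(v)$.*

*Proof.* For leaves, this follows from the independence of the true blocks.

The children of a gate $u$ involve disjoint sets of relations. For a relation involved in child $v'$, its leaves outside $u$ are exactly its leaves outside $v'$. Independence therefore gives
$$E[\beta_u\mid W_u]=\prod_{v'}E[\beta_{v'}\mid W_{v'}],$$
where the factors are independent. By induction, $\mathrm{adv}(\beta_u\mid W_u)\le\prod_{v'}g(v')$.

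Now let $v$ have $z$ gates. Their signs are in bijection with $\beta_v$ together with $z-1$ twists. Let $W'$ be $W_v$ without these twists. Then
$$H(\beta_v\mid W_v)+z-1\ \ge\ H\big((\beta_u)_u\mid W'\big)\ \ge\ \sum_uH(\beta_u\mid W_u).$$
The second inequality follows from the chain rule, since $W_u$ determines $W'$ and the signs of the other gates. Hence
$$1-H(\beta_v\mid W_v)\le\sum_u\big(1-H(\beta_u\mid W_u)\big),$$
and (1) completes the induction. ∎

We next average over the matching, keeping $T$ fixed. This is the step in which the linear program (4) appears.

**LEMMA 5.4.**
$$E_\phi\,g(\mathrm{root})\le O(1)\cdot2^{\sum_{C\in\mathcal C_t}\tau_C}\prod_{k\in F}\big(s_k/|Z_{\mathrm{key}(k)}|\big)^{y_k}.$$

*Proof.* Let $E_C$ denote expectation conditioned on $(\phi_e)_{e\notin C}$. A *swap* at a vertex of type $C$ exchanges two values of $z_C$ in all assignments that extend the vertex. Swaps commute with restriction. Composing $\phi$ with a swap therefore preserves its distribution, and leaves its components outside $C$ unchanged.

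For a vertex $v$ of type $C$, put $\bar g(v)=E_Cg(v)$. For $k\in F\cap C$, put $\theta_k(v)=E_Cg(\ell)$, where $\ell$ is a leaf of $k$ below $v$. Swaps of live values show that the choice of $\ell$ does not matter. Let $B_C$ be the product of $2^{\tau_{C'}}$ over the sets $C'\in\mathcal C_t$ contained in $C$, counted with multiplicity. We claim that
$$\bar g(v)^{\tau_C}\le B_C\prod_{k\in F\cap C}\theta_k(v)^{y_k},\tag{6}$$
with $0^0=1$. A leaf $\ell$ of $k$ satisfies the same inequality if we set $\bar g=\theta_k=g(\ell)$, $\tau=y_k$, and $B=1$.

Inequality (6) is trivial if $\tau_C=0$. Otherwise, fix a gate of $v$. By (∗), no attribute in one maximal subtype has an ancestor in another. So, given the permutations outside all maximal subtypes, the values $g(v')$ of the gate's children are independent, with means $\bar g(v')$.

Each child has $\bar g(v')\le1$ and exponent at most $\tau_C$. By induction,
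$$E_C\prod_{v'}g(v')=E_C\prod_{v'}\bar g(v')\le\Big(\prod_{C'}B_{C'}\Big)^{1/\tau_C}E_C\prod_{k\in F\cap C}\theta_k(v'_k)^{y_k/\tau_C},$$
where $C'$ ranges over the maximal subtypes and $v'_k$ is the child that involves $k$.

By (∗), the attributes of $F$ in $C$ form disjoint complete subtrees, whose permutations are independent under $E_C$. Under this conditioning, $\theta_k(v'_k)$ depends only on the subtree containing $\mathrm{key}(k)$. In the subtree with top $e$, the exponents sum to $y(e)/\tau_C\le1$.

Apply independence across the subtrees and Hölder's inequality within each. The last expectation is then at most $\prod_k\theta_k(v)^{y_k/\tau_C}$. Summing over the $2^{c-1}$ gates and multiplying by 2 contributes a factor $2^c$. Raising to the power $\tau_C$ gives (6).

It remains to bound $\theta_k(\mathrm{root})$. The permutations outside $C_0$ are trivial, so $E_{C_0}=E_\phi$. Each leaf $\ell$ of $k$ has a non-live *twin* $\ell'$, obtained by flipping the last bit of the variable of its smallest type. Give twins their signs by the same rule as leaves.

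The swap exchanging $\ell$ and $\ell'$ fixes the other leaves of $k$. Together with (1), and because further conditioning can only lower entropy, this gives
$$E_\phi g(\ell)\le2E_\phi\big[1-H(\beta_{\ell'}\mid\text{the signs of all leaves of }k)\big].$$
The twins are distinct from one another and from the leaves. By subadditivity and Section 2.2, the right sides sum to at most $2s_k$. Relation $k$ has $\Omega(|Z_{\mathrm{key}(k)}|)$ leaves, so $\theta_k(\mathrm{root})=O(s_k/|Z_{\mathrm{key}(k)}|)$.

Finally, $\tau_{C_0}\le1$ implies $\bar g(\mathrm{root})\le\bar g(\mathrm{root})^{\tau_{C_0}}$. The lemma now follows from (6). ∎

*Proof of Theorem 5.1.* Section 5.1 handles shallow relations, so consider a forest $F$. Take $\kappa\ge2/\gamma$. By Lemma 5.1, $Q\ge L$ with probability at least $\gamma$.

Using constantly many copies, reduce the estimator's failure probability to $\gamma/4$. Then fix its random choices so that it fails on at most a $\gamma/4$ fraction of our distribution. Let $s$ be its memory.

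Let $V$ consist of $T$, $\phi$, and the twists. It determines the state after the early relations and all of the late relations. Hence it determines the event $\mathcal E$ that the output exceeds $L/2$. By Lemma 5.1,
$$E[\beta\,1_{\mathcal E}]\ge(\gamma-\gamma/4)-\gamma/4=\gamma/2,$$
so $\mathrm{adv}(\beta\mid V)\ge\gamma^2/4$ by the Cauchy–Schwarz inequality.

On the other hand, combine Lemmas 5.3 and 5.4, and average over $T$ using Hölder's inequality and Lemma 5.2. Since $2^{b_{\mathrm{key}(k)}}|Z_{\mathrm{key}(k)}|=2^{w_k}$, we obtain
$$\mathrm{adv}(\beta\mid V)\le O(1)\cdot2^{\sum_C\tau_C}\prod_k\big(s\,2^{-w_k}\big)^{y_k}=O\big(s\,2^{-\sigma(F)}\big).$$
Therefore $s=\Omega(2^{\sigma(F)})$. ∎

### 5.4 Comparing the Bounds

**COROLLARY 5.1.** *Consider a graph query or an acyclic query, and let $\kappa$ be a sufficiently large constant power of two.*

*(a) If some $(1/4,L)$-estimator uses $s$ bits, then the algorithm of Section 4 is an $(\epsilon,\kappa^2KL/\epsilon)$-estimator that uses $O(s\,\epsilon^{-1}K\log N)$ bits.*

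*(b) Suppose that $K=1$, as when the statistics are table sizes and maximum frequencies. For $L\le U/\kappa$, the optimal memory of a $(1/4,L)$-estimator is $\Omega(\Lambda(L))$ and $O(\Lambda(L)\log N)$.*

*Proof.* Part (a) combines Theorems 4.1 and 5.1. For (b), it suffices to show that halving the threshold, which increases $t$ by one, at most doubles the cost of a cell.

Only one set of depth $t+1$ meets a given $A_k$, so each $\sigma(F)$ grows by at most one. The same holds for $\sigma_k$ if $k$ was already shallow. If $k$ becomes shallow, it lay in exactly one set of $\mathcal C_t$. Its new value satisfies $\sigma_k\le\mu_k-\omega_k$, and the right side is one more than the old $\sigma(\{k\})$. ∎

## 6. CONCLUSIONS

For fixed graph queries and acyclic queries, we have characterized the one-pass memory needed to estimate a join count from one-dimensional frequency bounds. The characterization holds at constant relative error, up to polylogarithmic factors in the memory and in the threshold. Domain partitioning is part of a near-optimal algorithm, and a partition by frequency suffices: neither an NP-hard search nor an independence assumption is needed. Within each cell, separate samples suffice for acyclic queries, and guarded samples suffice for cyclic graph queries.

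For cyclic queries containing relations with three or more join attributes, our lower bound holds, but we have no matching algorithm. The hard streams may use duplicates, so a promise of duplicate-free relations could allow less memory. We have not optimized the dependence on $\epsilon$ or on the size of the query.

## REFERENCES

[1] N. Alon, P. B. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. PODS 1999.

[2] S. Assadi, V. N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. STOC 2021.

[3] V. Braverman, R. Ostrovsky, D. Vilenchik. How hard is counting triangles in the streaming model? ICALP 2013.

[4] Y. Chen, K. Yi. Two-level sampling for join size estimation. SIGMOD 2017.

[5] K. Deeds, D. Suciu, M. Balazinska, W. Cai. Degree sequence bound for join cardinality estimation. arXiv:2201.04166.

[6] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. SIGMOD 2002.

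[7] J. Edmonds. Optimum branchings. J. Res. Nat. Bur. Standards 71B, 1967.

[8] D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. Math. Programming 6, 1974.

[9] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

[10] G. Gottlob, S. T. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. J. ACM 59(3), 2012.

[11] M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387.

[12] D. Huang, D. Y. Yoon, S. Pettie, B. Mozafari. Joins on samples: A theoretical guide for practitioners. PVLDB 13(4), 2019.

[13] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. arXiv:2105.01785.

[14] M. Joglekar, C. Ré. It's all a matter of degree: Using degree information to optimize multiway joins. ICDT 2016.

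[15] H. Jowhari, M. Ghodsi. New streaming algorithms for counting triangles in graphs. COCOON 2005.

[16] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS 2018.

[17] J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. SODA 2017.

[18] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity 8, 1999.

[19] T. Liu, C. Wang. Understanding the hardness of approximate query processing with joins. arXiv:2010.00307.

[20] D. Vengerov, A. C. Menck, M. Zait, S. P. Chakkappen. Join size estimation subject to filter conditions. PVLDB 8(12), 2015.

[21] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.
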